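# Identifiable Causal Graphs Are Learnable in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal graphs are learned from finitely many samples, but the theory of which experiments determine a graph assumes that distributions are known exactly. Existing polynomial guarantees for Gaussian models require much more than identifiability, such as sparsity with strong faithfulness or a condition on the noise variances. We show that identifiability suffices for linear Gaussian models with randomly perturbed edge weights and polynomially bounded conditioning. Every directed acyclic graph, of any degree, can be recovered with polynomially many samples and in polynomial time from any set of interventions that determines it. This includes the empty set when observational data suffice. More generally, we recover the interventional essential graph at a cost that is exponential only in the size of its largest undirected clique. The algorithm is unaffected by rescaling the variables, and it succeeds even when some nonzero partial correlations are exponentially small.

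## 1. Introduction

Directed acyclic graphs (DAGs) are a standard language for causal relations in the biological and social sciences, and it is well understood when data determine them. Observations identify a DAG up to Markov equivalence (Verma & Pearl, 1990). A set of interventions removes the remaining ambiguity exactly when it cuts every covered edge (Choo et al., 2022).

These results concern exact distributions. With samples, one must tell weak dependence from independence. The usual analysis of the PC algorithm does this by assuming *strong faithfulness*, which bounds all nonzero partial correlations away from zero, and its running time is exponential in the degree (Kalisch & Bühlmann, 2007). Uhler et al. (2013) showed that strong faithfulness fails for a large share of edge weights, and suggested that the limitation may extend to other algorithms based on partial correlations. This leaves a basic question:

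<p align="center"><i>If the available experiments determine a causal graph, can it be learned with polynomially many samples and in polynomial time?</i></p>

For worst-case weights the answer is no. Let $a,b,\varepsilon,\varepsilon'$ be independent standard normals, and put $u=a+b+\varepsilon$ and $w=u+b+\varepsilon'$. The same distribution arises from $w=a+2b+\text{noise}$ and $u=(a+w)/2+\text{noise}$. The two graphs differ, and each is alone in its equivalence class. We therefore use smoothed analysis (Spielman & Teng, 2004): the graph is arbitrary, and its weights are slightly perturbed at random. We prove that the answer is then yes, with polynomial dependence on the conditioning of the model.

Our starting point is an idea of Shiragur, Zhang and Uhler (2024), who work with an exact conditional independence (CI) oracle. They learn orientations before adjacencies, using proxies for v-structures and for Meek's first rule. The proxies discard sets that are closed under descendants, which lets a prefix of the causal order grow, and only covered edges escape both of them.

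Thresholding their tests does not give a polynomial sample bound. Consider $a\to c\leftarrow b$ followed by a chain $c\to w_1\to\dots\to w_m$, with weights in $[1/4,1/2]$. The only test that keeps $w_m$ out of the first prefix is the dependence of $a$ and $b$ given $w_m$, and its strength is $2^{-\Omega(m)}$. Once such tests are missed, later conditioning sets depend on the weights. They may then range over exponentially many possibilities, which defeats a union bound.

We address both problems. First, we turn the proxies into inequalities between partial correlations, and these hold however small the correlations are. Second, we replace the single prefix by a list of certified sets of ancestors. We prove that every certified set belongs to an explicit family of polynomial size, regardless of how it was found. Errors therefore do not accumulate from one round to the next.

### 1.1 Related Works

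The closest works are Shiragur et al. (2024) and Franquesa Monés et al. (2026). The first recovers identifiable DAGs with polynomially many oracle queries. The second recovers the essential graph with $n^{O(s)}$ queries, where $s$ is the size of its largest undirected clique, and shows that $2^{\Omega(s)}$ queries are necessary. Both theorems assume exact tests. We attain the same form of bound for samples and running time.

Among finite-sample results, Spirtes and Zhang (2014) weaken strong faithfulness but use an exponential search. Penalized likelihood avoids strong faithfulness at the price of an optimization over all DAGs and a condition on all variable orders (van de Geer & Bühlmann, 2013). Polynomial algorithms exist for polytrees (Wang et al., 2024), and under equal noise variances or related variance conditions (Ghoshal & Honorio, 2018; Chen et al., 2019; Shin et al., 2026). Such variance conditions depend on the units of measurement. With interventions, the methods of Hauser and Bühlmann (2012) and Squires et al. (2020) accept general designs but have no polynomial bounds. Bello and Honorio (2018) obtain such bounds when every variable can be intervened on. We know of no published polynomial guarantee that covers all identifiable DAGs, or all designs that identify a given DAG.

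Several of our tools have precedents. Inferring ancestry from minimal (in)dependences appears in Cooper (1997), Claassen and Heskes (2011) and Entner et al. (2013). Our explicit family consists essentially of thresholded optimal adjustment sets (Henckel et al., 2022). Representing interventions by extra vertices is standard (Yang et al., 2018), and differences of covariance matrices are used by Rothenhäusler et al. (2015).

### 1.2 Organization

Section 2 fixes the model and Section 3 states the results. Section 4 constructs the certified sets, and Section 5 uses them to learn the essential graph. Section 6 treats interventions, and Section 7 discusses limitations. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Graph Definitions

Let $\mathcal G$ be a DAG on a set $V$ of $n\ge2$ vertices, with a fixed topological order. We write $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$ and $\mathrm{Des}(v)$ for parents, proper ancestors and proper descendants. We put $\mathrm{Pa}[v]=\mathrm{Pa}(v)\cup\{v\}$ and abbreviate $Z\setminus\{z\}$ to $Z-z$.

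A *prefix set* contains the ancestors of each of its members. The largest prefix set that avoids the descendants of $y$ is
$$N(y)=V\setminus\mathrm{Des}(y),$$
and it contains $y$. A *v-structure* is a triple $a\to c\leftarrow b$ with $a,b$ nonadjacent. An edge $u\to v$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}[u]$.

### 2.2 Gaussian Models and Partial Correlations

The variables satisfy
$$X_c=\varepsilon_c+\sum_{p\in\mathrm{Pa}(c)}\beta_{pc}X_p,$$
with independent standard normal noises. The learner sees samples of $(\sigma_vX_v)_{v\in V}$ for arbitrary unknown scales $\sigma_v>0$. Every centered linear Gaussian model has this form, with $\sigma_v$ the noise standard deviation of $v$.

The model is *$L$-bounded* if all $|\beta_{pc}|\le L$ and all $\mathrm{Var}(X_v)\le L^2$. The second condition says that the parents of a variable explain at most a fraction $1-L^{-2}$ of its variance.

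We identify $X_v$ with its vector of noise coefficients $x_v\in\mathbb R^V$. Thus
$$x_c=e_c+\sum_{p\in\mathrm{Pa}(c)}\beta_{pc}x_p,\tag{1}$$
and covariances are inner products. The coordinate $x_v[c]$ equals $1$ if $c=v$, and otherwise vanishes unless $c\in\mathrm{Anc}(v)$.

Let $\Pi_Z$ be the orthogonal projection onto the span of $\{x_z:z\in Z\}$, and let $r_{v|Z}=x_v-\Pi_Zx_v$. For $u,v\notin Z$, the absolute partial correlation is
$$\rho(u,v\mid Z)=\frac{|\langle r_{u|Z},r_{v|Z}\rangle|}{\|r_{u|Z}\|\,\|r_{v|Z}\|}.$$
It equals $1$ if $u=v$, and we set it to $0$ if $u$ or $v$ lies in $Z$. Estimates $\hat\rho$ follow the same conventions.

**Setup.** The graph is arbitrary and unknown. The weights are independent, each with a density at most $\phi$. For example, an adversary may choose the weights, after which each is perturbed uniformly within an interval of length $1/\phi$. The learner is given $L,\phi\ge1$ and $\delta\in(0,1)$. It has *confidence $1-\delta$* if the event that the model is $L$-bounded and the output is wrong has probability at most $\delta$. Running time counts arithmetic operations.

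### 2.3 Interventions

We allow two kinds of intervention on a set $I\subseteq V$.

- A *hard intervention* replaces each $X_t$, $t\in I$, by an independent centered Gaussian of variance at least $L^{-2}$. Its targets are known.
- A *noise intervention* changes the variance of each $\varepsilon_t$, $t\in I$, to $1+\Delta_t$. The $\Delta_t$ are fixed unknown numbers with $1/L\le|\Delta_t|\le L$. Its targets may be unknown.

**Setup with Interventions.** The learner has observational samples and samples from each experiment in a family $\mathcal I$, all on the same scales. Here $L$-boundedness also requires $\mathrm{Var}(X_v)\le L^2$ in every experiment.

### 2.4 Essential Graphs and Covered Edges

Two DAGs are *equivalent* if they have the same skeleton and v-structures. They are *$\mathcal I$-equivalent* if they also agree on every edge that is *cut*, meaning that exactly one of its endpoints lies in some $I\in\mathcal I$ (Hauser & Bühlmann, 2012). The essential graphs $\mathcal E(\mathcal G)$ and $\mathcal E_{\mathcal I}(\mathcal G)$ direct the edges on which the whole class agrees and leave the others undirected.

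Let $\mathrm{Pa}^*(v)$ be the parents of $v$ in $\mathcal E(\mathcal G)$. A *component* is a connected component of the undirected part of $\mathcal E(\mathcal G)$.

**Proposition 2.1** (Andersson et al., 1997; Chickering, 1995; Meek, 1995; Hauser & Bühlmann, 2012).

1. All edges within a component are undirected, and all its vertices have the same set $\mathrm{Pa}^*$.
2. The DAGs equivalent to $\mathcal G$ are obtained by orienting each component acyclically and without v-structures. Any clique of a component, in any order, can be placed first in such an orientation.
3. Reversing a covered edge gives an equivalent DAG.
4. The Meek rules compute $\mathcal E(\mathcal G)$ from the skeleton and v-structures in polynomial time.

In particular, $\mathrm{Pa}[v]\setminus\mathrm{Pa}^*(v)$ is an undirected clique of $\mathcal E(\mathcal G)$.

**Proposition 2.2** (Choo et al., 2022, Theorem 9). $\mathcal E_{\mathcal I}(\mathcal G)=\mathcal G$ if and only if every covered edge of $\mathcal G$ is cut. Such a family $\mathcal I$ is called *verifying*.

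## 3. Main Results

In both theorems, the algorithm also receives the integer $s\ge1$. All exponents hidden by $O(1)$ are absolute constants.

**Theorem 3.1 (Learning from Observations).** Suppose that the undirected cliques of $\mathcal E(\mathcal G)$ have at most $s$ vertices. There is an algorithm that outputs $\mathcal E(\mathcal G)$ with confidence $1-\delta$, using $(n^sL\phi/\delta)^{O(1)}$ samples and time. It accesses the data only through $n^{s+O(1)}$ sample partial correlations.

**Theorem 3.2 (Learning from Interventions).** Suppose that the undirected cliques of $\mathcal E_{\mathcal I}(\mathcal G)$ have at most $s$ vertices. There is an algorithm that outputs $\mathcal E_{\mathcal I}(\mathcal G)$ and all intervention targets with confidence $1-\delta$, using $((n+|\mathcal I|)^sL\phi/\delta)^{O(1)}$ samples and time.

Taking $s=1$ answers the question of the introduction.

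**Corollary 3.3 (Identifiability Implies Efficient Learning).** For every DAG $\mathcal G$ and every verifying family $\mathcal I$, possibly empty, $\mathcal G$ can be recovered with confidence $1-\delta$ using samples and time polynomial in $n$, $|\mathcal I|$, $L$, $\phi$ and $1/\delta$.

So a smallest verifying family needs no further experiments when samples and time are limited to a polynomial. The parameter $L$ disappears for weights that are scaled to the in-degree.

**Corollary 3.4.** Let $\mathcal G$ have no covered edge. Let the weights $\beta_{pv}$ be independent and uniform on $[-h_v,h_v]$, where $1/n\le h_v\le\sqrt{3/|\mathrm{Pa}(v)|}$. Then $\mathcal G$ can be recovered with probability $1-\delta$ using $(n/\delta)^{O(1)}$ observational samples and time.

*Proof.* By (1), $\mathbb E\|x_v\|^2=1+\sum_{p\in\mathrm{Pa}(v)}(h_v^2/3)\,\mathbb E\|x_p\|^2$. Induction along the topological order gives $\mathbb E\|x_v\|^2\le n$. By Markov's inequality, the model is $L$-bounded for $L=2n/\sqrt\delta$ with probability at least $1-\delta/4$. Apply Theorem 3.1 with $s=1$, $\phi=n$ and $\delta/2$. ∎

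### 3.1 Quantitative Proxy Statements

We use the following conventions. Put
$$K=(n^sL\phi/\delta)^{c_0},\qquad \tau=K^{-C},\qquad \eta=\tau^{24},$$
where $c_0\ge1$ is the absolute constant of Lemma 4.4. We write $A\lesssim B$ if $A\le K^cB$ for an absolute constant $c$ that does not depend on $C$, and $A\asymp B$ if also $B\lesssim A$. Finitely many such constants occur, and $C$ is chosen last to exceed all of them sufficiently. For instance, $A\lesssim\tau^2$ then implies $A<\tau$, and $A\gtrsim1$ implies $A>2\tau$. All lemmas except Lemma 4.4 assume an $L$-bounded model.

The next property takes the place of strong faithfulness.

**Definition 3.5 (Regular Set).** A set $Z\subseteq V$ is *regular* if the following holds at the true weights. For all $a\notin Z$, all $w\in V$ and every edge $p\to c$, both $g=\langle x_w,r_{a|Z}\rangle$ and $g=r_{a|Z}[w]$ satisfy
$$|\partial g/\partial\beta_{pc}|\le K|g|.$$

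Regularity allows a partial covariance to be exponentially small. It only prevents it from being small through a cancellation that one weight could undo.

**Lemma 3.6 (Quantitative Proxy V-Structure).** Let $Z$ be regular, let $a,b\notin Z$, and put $f(w)=\min\{\rho(w,a\mid Z),\rho(w,b\mid Z)\}$. For every edge $t\to z$,
$$f(t)^3\lesssim\rho(a,b\mid Z)+f(z).$$

**Lemma 3.7 (Quantitative Proxy Meek Rule 1).** Let $Q$ be regular, and let $u\in Q$ have no descendant in $Q$. Let $a,v\notin Q$ with $a\in N(u)$. For every $t\in\mathrm{Pa}(u)$,
$$\rho(a,u\mid Q-u)^2\,\rho(t,v\mid Q)\lesssim\rho(a,v\mid Q).$$

When $a$ and $b$ are independent given $Z$, Lemma 3.6 says that the vertices dependent on both form a set closed under descendants. This is the closure property behind the type-I sets of Shiragur et al. (2024). We will apply each inequality across a single edge, so its loss is never compounded along a path.

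## 4. Certified Ancestor Sets

Throughout this section, all estimates satisfy $|\hat\rho-\rho|\le\eta$. The errors may otherwise be arbitrary.

### 4.1 Algorithm for Learning

The algorithm maintains a list $\mathcal L$ of pairs $(v,Q)$, in which $Q$ is meant to consist of ancestors of $v$. It uses each listed pair to guess the parents $Z$ of a vertex $y$. If the guess is right, the vertices nearly independent of $y$ given $Z$, together with $y$, approximate the prefix set $N(y)$. Regressing another vertex $v$ on them proposes a new pair $(v,Q)$, which must then be certified.

**Definition 4.1 (Dominance Test).** The pair $(v,Q)$ passes if
$$\tau\hat\rho(w,v\mid Q)\le\hat\rho(w,z\mid Q-z)+2\eta\qquad\text{for all }z\in Q,\ w\in V.$$

**Definition 4.2 (Type-I Certificate).** Given $y$ and $Z$, a type-I certificate for $(v,Q)$ is a vertex $a\notin Z$ with $\hat\rho(a,y\mid Z)\le\eta$ such that $\hat f(w)=\min\{\hat\rho(w,a\mid Z),\hat\rho(w,y\mid Z)\}$ satisfies
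$$\hat f(z)\le\eta\ \text{ for all }z\in Q,\qquad \tau\hat\rho(w,v\mid Q)\le\hat f(w)+2\eta\ \text{ for all }w\in V.$$

**Definition 4.3 (Type-II Certificate).** Let $A$ be the union of the sets $P$ with $(z,P)\in\mathcal L$ for some $z\in Q$. A type-II certificate for $(v,Q)$ is a vertex $a\in A\setminus Q$ such that
$$\hat\rho(a,v\mid Q)\le\eta,\qquad \hat\rho(a,z\mid Q-z)\ge\tau\ \text{ for all }z\in Q\setminus A.$$

Given at most $n$ estimates, a *clear threshold at level $h$* is a number in $[h,2h]$ at distance at least $h/(2n+2)$ from each of them. The midpoint of the longest piece into which they cut $[h,2h]$ is one. For $h\ge\tau^2$ this distance exceeds $\eta$, so each estimate lies on the same side of the threshold as its true value.

---

**Algorithm 1: Learning Certified Ancestor Sets**

1. Set $\mathcal L=\{(v,\varnothing):v\in V\}$.
2. For every $(y,P)\in\mathcal L$ and every $Y\subseteq V-y$ with $|Y|\le s-1$:
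   - Set $Z=P\cup Y$.
   - Set $S=\{y\}\cup\{z:\hat\rho(y,z\mid Z)\le\theta\}$, for a clear threshold $\theta$ at level $\tau^2$.
   - For every $v\notin S$:
     - Set $Q=\{z\in S:\hat\rho(v,z\mid S-z)>\theta'\}$, for a clear threshold $\theta'$ at level $\tau$.
     - Add $(v,Q)$ to $\mathcal L$ if it passes the dominance test and has a certificate of either type. Abort if $|\mathcal L|>n^3$.
3. Repeat Step 2 until it adds no new pair, and **return** $\mathcal L$.

---

The cap on $|\mathcal L|$ ensures that the algorithm evaluates $n^{s+O(1)}$ partial correlations.

### 4.2 Correctness and Guarantees

We first describe the sets that must be regular. For $y\notin Z$ and $v\notin S$, define
$$\mathrm{Ind}(y,Z)=\big\{\{y\}\cup\{z:\rho(y,z\mid Z)\le\theta\}:\theta\ge0\big\},$$
$$\mathrm{Supp}(v,S)=\big\{\{z\in S:\rho(v,z\mid S-z)>\theta\}:\theta\ge0\big\}.$$
From these we build four families.

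- $\mathcal Q$ consists of $\varnothing$ and the members of $\mathrm{Supp}(v,N(u))$ for all $u$ and all $v\in\mathrm{Des}(u)$.
- $\mathcal Z$ consists of the sets $P\cup Y$ with $P\in\mathcal Q$ and $|Y|\le s-1$.
- $\mathcal S$ is the union of $\mathrm{Ind}(y,Z)$ over $Z\in\mathcal Z$ and $y\notin Z$.
- $\mathcal C$ is the union of $\mathrm{Supp}(v,S)$ over $S\in\mathcal S$ and $v\notin S$.

Call the weights *good* if every set in $\mathcal Z\cup\mathcal C$ and every set of the form $\mathrm{Pa}^*(v)-z$ is regular. These families depend on the weights, but through only three rounds of comparisons.

**Lemma 4.4.** For a suitable absolute constant $c_0$, the weights are good with probability at least $1-\delta/3$.

Algorithm 1 may run for many rounds. The next theorem shows that it nevertheless stays within these families. It makes no assumption on the cliques of $\mathcal E(\mathcal G)$.

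**Theorem 4.5.** Suppose that the model is $L$-bounded and the weights are good. Every pair $(v,Q)$ added to $\mathcal L$ with $Q\neq\varnothing$ satisfies $Q\subseteq\mathrm{Anc}(v)$ and $Q\in\mathrm{Supp}(v,N(u))$, where $u$ is the last vertex of $Q$. In particular, the algorithm does not abort.

The proof uses two lemmas. The first extends near-independence from the parents of $u$ to the whole prefix set $N(u)$. The second recovers a set exactly from near-independence.

**Lemma 4.6.** Let $Q$ be regular, let $v\notin Q$, and let $u\in Q$ have no descendant in $Q$. Suppose that $\rho(t,v\mid Q)\lesssim\tau^7$ for all $t\in\mathrm{Pa}(u)$, and that $\tau\rho(w,v\mid Q)\le\rho(w,u\mid Q-u)+4\eta$ for all $w$. Then $\rho(w,v\mid Q)\lesssim\tau^2$ for all $w\in N(u)$.

**Lemma 4.7.** Let $Q\subseteq S$ and $v\notin Q$, and suppose that $\rho(z,v\mid Q)\lesssim\tau^2$ for all $z\in S$. Then $v\notin S$, and
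$$\rho(v,z\mid S-z)\lesssim\tau^2\quad(z\in S\setminus Q),\qquad \rho(v,z\mid Q-z)\lesssim\rho(v,z\mid S-z)+\tau^2\quad(z\in Q).$$

*Proof of Theorem 4.5.* We use induction on the order of insertion. Let $(v,Q)$ be produced from $(y,P)$ and $Y$. By induction $P\in\mathcal Q$, so $Z\in\mathcal Z$. Since the thresholds are clear, $S\in\mathcal S$ and $Q\in\mathcal C$. Thus $Z$ and $Q$ are regular.

We first show that
$$\rho(t,v\mid Q)\lesssim\tau^7\qquad\text{for all }t\in\mathrm{Pa}(u).\tag{2}$$

Suppose that $a$ is a type-I certificate, and let $f$ be the true value of $\hat f$. Both $\rho(a,y\mid Z)$ and $f(u)$ are at most $2\eta$. Lemma 3.6 gives $f(t)\lesssim\eta^{1/3}=\tau^8$. The certificate also gives $\tau\rho(t,v\mid Q)\le f(t)+4\eta$, and (2) follows.

Suppose that $a$ is a type-II certificate. By induction, each member of $A$ is a proper ancestor of a member of $Q$, so it precedes $u$. Hence $a\in N(u)$ and $u\notin A$. The certificate then gives $\rho(a,u\mid Q-u)\ge\tau/2$ and $\rho(a,v\mid Q)\le2\eta$. Lemma 3.7 yields $\rho(t,v\mid Q)\lesssim\eta/\tau^2$, which implies (2).

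Next, the dominance test gives
$$\tau\rho(w,v\mid Q)\le\rho(w,z\mid Q-z)+4\eta\qquad(z\in Q,\ w\in V).\tag{3}$$
Taking $w=v$ shows that $\rho(v,z\mid Q-z)\ge\tau/2$ for $z\in Q$. By (2), (3) and Lemma 4.6, we may apply Lemma 4.7 to $Q\subseteq N(u)$. It shows that $v\in\mathrm{Des}(u)$, and that $\rho(v,z\mid N(u)-z)$ is $\gtrsim\tau$ for $z\in Q$ and $\lesssim\tau^2$ for $z\in N(u)\setminus Q$. Therefore $Q\in\mathrm{Supp}(v,N(u))$.

To see that $Q\subseteq\mathrm{Anc}(v)$, expand $x_v$ by applying (1) repeatedly to vertices outside $N(u)$. This writes $x_v$ as a combination of the $x_z$ with $z\in N(u)\cap\mathrm{Anc}(v)$ and the $e_c$ with $c\notin N(u)$. The latter are orthogonal to every $x_z$ with $z\in N(u)$. Hence $\rho(v,z\mid N(u)-z)=0$ for $z\in N(u)\setminus\mathrm{Anc}(v)$, and no such $z$ lies in $Q$.

Finally, each $\mathrm{Supp}(v,N(u))$ has at most $n-1$ nonempty members. So $|\mathcal L|\le n+n(n-1)^2\le n^3$. ∎

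The induction hypothesis contains no error term. This is why one choice of $\tau$ serves for all rounds.

### 4.3 Relation to Covered Edges

We now show that the algorithm finds every directed edge of $\mathcal E(\mathcal G)$. In the next two lemmas, $Q=\mathrm{Pa}^*(v)$ is nonempty and $y$ is its last vertex. The first lemma holds because $y\to v$ is not covered in any equivalent DAG.

**Lemma 4.8.** Either $Q\not\subseteq\mathrm{Pa}[y]$, or some $a\in\mathrm{Pa}^*(y)\setminus Q$ is a parent of every vertex in $Q\setminus\mathrm{Pa}^*(y)$.

**Lemma 4.9.** We have $\rho(w,v\mid Q)=0$ for all $w\in N(y)$. If $Z\subseteq N(y)$ is regular and $a\in Q\setminus Z$, then $\rho(w,v\mid Q)\lesssim\rho(w,a\mid Z)$ for all $w\in V$.

We also need that short active paths are always detected.

**Lemma 4.10.** Let $Z$ be regular and let $a,b\notin Z$ be distinct. Then $\rho(a,b\mid Z)\gtrsim1$ in each of these cases:

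1. $a$ and $b$ are adjacent;
2. some $c\notin Z$ is adjacent to both and is a parent of at least one of them;
3. some $c\in Z$ is a child of both.

**Theorem 4.11.** Suppose that the model is $L$-bounded, the weights are good, and the undirected cliques of $\mathcal E(\mathcal G)$ have at most $s$ vertices. Then the output of Algorithm 1 contains $(v,\mathrm{Pa}^*(v))$ for every $v$.

*Proof.* We use induction along the topological order. Let $Q=\mathrm{Pa}^*(v)$, which we may assume is nonempty, and let $y$ be its last vertex. By induction, the final list contains $(y,\mathrm{Pa}^*(y))$. Since $|\mathrm{Pa}(y)\setminus\mathrm{Pa}^*(y)|\le s-1$, the last pass considers $y$ with $Z=\mathrm{Pa}(y)$. This set is regular by Theorem 4.5. We show that this step proposes and accepts $(v,Q)$.

**The pair is proposed.** We have $r_{y|Z}=e_y$, so $Q\subseteq N(y)\subseteq S$. Lemma 4.9 with $a=y$ gives $\rho(z,v\mid Q)\lesssim\tau^2$ for $z\in S-y$, and this is trivial for $z=y$. Lemma 4.10 gives $\rho(v,z\mid Q-z)\gtrsim1$ for $z\in Q$. By Lemma 4.7, $v\notin S$ and the threshold at level $\tau$ selects exactly $Q$.

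**The pair is accepted.** For $z\in Q$, Lemma 4.9 with the set $Q-z$ and the vertex $z$ gives $\tau\rho(w,v\mid Q)\le\rho(w,z\mid Q-z)$ for all $w$. So the dominance test passes.

Suppose that some $a\in Q$ lies outside $\mathrm{Pa}[y]$. We have $\rho(z,y\mid Z)=0$ for every $z\in Q-y$, including $z=a$. Hence $f(w)=\min\{\rho(w,a\mid Z),\rho(w,y\mid Z)\}$ vanishes on $Q$. Lemma 4.9, applied to $a$ and to $y$, gives $\tau\rho(w,v\mid Q)\le f(w)$ for all $w$. So $a$ is a type-I certificate.

Otherwise, take $a$ from Lemma 4.8. Since $\mathrm{Pa}^*(y)\subseteq A$, we have $a\in A\setminus Q$, and $a$ is a parent of every $z\in Q\setminus A$. Lemma 4.10 gives $\rho(a,z\mid Q-z)\gtrsim1$ for these $z$, and Lemma 4.9 gives $\rho(a,v\mid Q)=0$. So $a$ is a type-II certificate. ∎

## 5. Learning the Essential Graph

The certified sets supply a short list of possible separators. With this list, we finish as the PC algorithm does (Spirtes et al., 2000).

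---

**Algorithm 2: Learning the Essential Graph**

1. Run Algorithm 1. Let $\mathcal W$ consist of all $P\cup Y$ with $(y,P)\in\mathcal L$ for some $y$ and $|Y|\le s-1$.
2. Declare distinct $a,b$ nonadjacent if $\hat\rho(a,b\mid Z)\le\eta$ for some $Z\in\mathcal W$ with $a,b\notin Z$. Record one such set $Z_{ab}$. Join all other pairs.
3. For nonadjacent $a,b$ and each common neighbor $c\notin Z_{ab}$, orient $a\to c\leftarrow b$.
4. Apply the Meek rules and **return** the result.

---

*Proof of Theorem 3.1.* We prove a deterministic statement that Section 6 will also use.

> $(\ast)$ Assume the clique bound, $L$-boundedness and good weights. If the estimates $\hat\rho$ are computed from any symmetric matrix that is entrywise within $\eta^2$ of the correlation matrix, then Algorithm 2 outputs $\mathcal E(\mathcal G)$.

By Lemma A.1, these estimates satisfy $|\hat\rho-\rho|\le\eta$. By Theorem 4.5, $\mathcal W\subseteq\mathcal Z$, so its members are regular. By Theorem 4.11, $\mathcal W$ contains $\mathrm{Pa}(v)$ for every $v$.

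If $a,b$ are nonadjacent, the parent set of the later one separates them, so Step 2 removes the pair. If they are adjacent, Lemma 4.10(1) keeps the pair. The skeleton is therefore correct.

Let $c$ be a common neighbor of nonadjacent $a,b$. Since $\rho(a,b\mid Z_{ab})\le2\eta$, parts 2 and 3 of Lemma 4.10 show that $c\notin Z_{ab}$ exactly when $a\to c\leftarrow b$. The v-structures are therefore correct, and Proposition 2.1(4) proves $(\ast)$.

By standard Gaussian concentration, $O(\eta^{-4}\log(n/\delta))$ samples estimate all correlations within $\eta^2$ with probability at least $1-\delta/3$. Combine this with Lemma 4.4, and note that $1/\eta=K^{O(1)}$. ∎

## 6. Interventions

We reduce the interventional problem to an observational one on a larger graph.

### 6.1 An Augmented Graph

For each $I\in\mathcal I$, add three vertices $\xi_I,\xi_I',\xi_I''$ and the edges
$$\xi_I'\to\xi_I\leftarrow\xi_I'',\qquad \xi_I\to t\quad(t\in I).$$
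Call the result $\mathcal G^+$.

**Lemma 6.1.** All added edges are directed in $\mathcal E(\mathcal G^+)$, and the restriction of $\mathcal E(\mathcal G^+)$ to $V$ is $\mathcal E_{\mathcal I}(\mathcal G)$.

We need independent random weights on the new edges, and we must estimate the resulting covariances without knowing $\mathcal G$. One observational sample per experiment supplies these weights. Let $\Sigma$ and $\Sigma^I$ be the observational and interventional covariance matrices of $X$. Let $T_t=(x_v[t])_{v\in V}$ be the vector of total effects of $t$.

**Lemma 6.2.** Let $\tilde X=\sum_t\tilde\varepsilon_tT_t$ be an observational sample with noise vector $\tilde\varepsilon$.

1. For a noise intervention, $(\Sigma^I-\Sigma)\Sigma^{-1}\tilde X=\sum_{t\in I}\Delta_t\tilde\varepsilon_tT_t$.
2. For a hard intervention, put $H=\Sigma^I_{VI}(\Sigma^I_{II})^{-1}$. Then $H(H^\top\Sigma^{-1}H)^{-1}H^\top\Sigma^{-1}\tilde X=\sum_{t\in I}\tilde\varepsilon_tT_t$.

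### 6.2 Learning the Interventional Essential Graph

*Proof of Theorem 3.2.* For each $I$, take a fresh observational sample, and let $m_I=\sum_{t\in I}\mu_{I,t}T_t$ be the vector in Lemma 6.2. Give the edge $\xi_I\to t$ the weight $\mu_{I,t}$. Draw the two weights into $\xi_I$ uniformly from $[0,1]$.

All weights of $\mathcal G^+$ are then independent, with densities at most $\max\{\phi,L\}$. With probability at least $1-\delta/3$, all fresh noises have magnitude $O(\sqrt{\log((n+|\mathcal I|)/\delta)})$. In that case, if the original model is $L$-bounded, the model on $\mathcal G^+$ is $L^+$-bounded for a fixed polynomial $L^+$ in $n$, $|\mathcal I|$, $L$ and $1/\delta$. Choose $K,\tau,\eta$ for these parameters. By Lemma 4.4, the weights of $\mathcal G^+$ are good with probability at least $1-\delta/3$.

On $V$, the variables of the augmented model are
$$X+\sum_I m_IX_{\xi_I},$$
where $X$ has the observational law and is independent of the added variables. The augmented covariance matrix is thus a polynomial of constant degree in $\Sigma$, the vectors $m_I$ and the weights that we drew.

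Estimate this matrix by substituting sample covariances into Lemma 6.2. The formulas commute with rescaling the variables, so we may analyze them with all $\sigma_v=1$. Every matrix in them has polynomially bounded norm, and so do the three inverses:

- for $\Sigma$, this follows from Lemma A.1;
- $\Sigma^I_{II}$ is diagonal, with entries at least $L^{-2}$;
- $H$ contains an identity block, so $H^\top\Sigma^{-1}H$ has smallest eigenvalue at least $1/\|\Sigma\|$.

Errors in the sample covariances are therefore amplified by at most a polynomial factor. All augmented variances are at least $1$, so the same is true after normalizing. With probability at least $1-\delta/3$, $K^{O(1)}$ samples give the augmented correlation matrix within $\eta^2$.

Run Algorithm 2 on this estimate. Statement $(\ast)$ allows arbitrary errors of this size, including errors that depend on the weights. By Lemma 6.1, the clique bound holds for $\mathcal G^+$, so the output is $\mathcal E(\mathcal G^+)$. Its restriction to $V$ is $\mathcal E_{\mathcal I}(\mathcal G)$, and the children of $\xi_I$ are the targets of $I$. ∎

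## 7. Discussion

For smoothed and polynomially conditioned Gaussian models, any design that determines the graph does so at polynomial cost. The algorithm never has to detect a weak long-range dependence. It compares partial correlations with one another, and it reduces each accepted step to an exact statement about the graph.

The result has three limitations. First, the exponents are large and we have run no experiments, so we make no claim of practicality. Second, the bounds are polynomial in $L$, which can be exponential in $n$ for dense, deep graphs whose weights are not scaled to the in-degree. Whether this dependence can be removed is open. Third, the certificates inspect the parents of the vertices in $Q$, so the proof requires all variables to be observed. Latent confounders would need a different argument.

## A. Useful Lemmas

### A.1 Conditioning

**Lemma A.1.** In an $L$-bounded model:

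1. $\|\sum_v\alpha_vx_v\|\asymp\|\alpha\|$ for all $\alpha\in\mathbb R^V$.
2. $\|r_{v|Z}\|\asymp1$ for $v\notin Z$, and $\rho(u,v\mid Z)\asymp|\langle x_u,r_{v|Z}\rangle|$ for all $u,v,Z$.
3. For $v\notin Z$ and $z\in Z$, the coefficient of $x_z$ in $\Pi_Zx_v$ has magnitude $\asymp\rho(v,z\mid Z-z)$.
4. If $u\in Q$ has no descendant in $Q$ and $w\in N(u)\setminus Q$, then $|r_{w|Q}[u]|\asymp\rho(w,u\mid Q-u)$.
5. An entrywise error of at most $\eta^2$ in the correlation matrix changes each $\rho$ by at most $\eta$.

*Proof.* By (1), the matrix with columns $x_v$ is $(\mathrm{Id}-B)^{-1}$, where $B=(\beta_{pc})$. Its norm is at most $\sqrt nL$, and its inverse has norm at most $1+nL$. This gives part 1.

For $v\notin Z$, the residual $r_{v|Z}$ has coefficient $1$ on $x_v$ and norm at most $L$. Together with $\langle x_u,r_{v|Z}\rangle=\langle r_{u|Z},r_{v|Z}\rangle$, this gives part 2. The coefficient in part 3 equals $\langle x_v,r_{z|Z-z}\rangle/\|r_{z|Z-z}\|^2$, so part 3 follows from part 2.

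In part 4, $x_w[u]=0$ and $x_z[u]=0$ for $z\in Q-u$, while $x_u[u]=1$. So $-r_{w|Q}[u]$ is the coefficient of $x_u$ in $\Pi_Qx_w$, and part 3 applies.

For part 5, all principal submatrices of the correlation matrix have eigenvalues $\asymp1$ by part 1. Let $\Theta$ be the inverse of the submatrix on $Z\cup\{u,v\}$. Then $\rho(u,v\mid Z)=|\Theta_{uv}|/\sqrt{\Theta_{uu}\Theta_{vv}}$. The error changes $\Theta$, and hence this ratio, by $\lesssim\eta^2$. ∎

### A.2 Consequences of Regularity

Fix a set $Z$. Write $\Pi=\Pi_Z$, $r_a=r_{a|Z}$ and
$$M_a(c)=\max_{p\in\mathrm{Pa}[c]}|\langle x_p,r_a\rangle|.$$
By (1), every vector $r$ satisfies
$$\langle x_c,r\rangle=r[c]+\sum_{p\in\mathrm{Pa}(c)}\beta_{pc}\langle x_p,r\rangle.\tag{4}$$

Let $\partial$ denote the derivative with respect to $\beta_{pc}$. Differentiating $(\mathrm{Id}-B)^{-1}$ gives $\partial x_w=x_w[c]\,x_p$. For $a\notin Z$, it follows that $\partial r_a-r_a[c]\,x_p$ lies in the range of $\Pi$. Differentiating $\langle x_z,r_a\rangle=0$ for $z\in Z$ gives $\Pi\,\partial r_a=-\langle x_p,r_a\rangle\Pi e_c$. Therefore
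$$\partial r_a=r_a[c]\,r_p-\langle x_p,r_a\rangle\,\Pi e_c,\tag{5}$$
$$\partial\langle x_w,r_a\rangle=r_w[c]\,\langle x_p,r_a\rangle+r_a[c]\,\langle x_p,r_w\rangle.\tag{6}$$

**Lemma A.2.** Let $Z$ be regular, $a,b\notin Z$ and $c\in V$. Then:

1. $r_a[c]^2\,M_b(c)\lesssim\rho(a,b\mid Z)$;
2. $M_a(c)\lesssim|r_a[c]|+|\langle x_c,r_a\rangle|$;
3. $|r_a[a]|\gtrsim1$.

*Proof.* **Part 1.** Let $q=\langle x_b,r_a\rangle$ and $D_{pc}=\partial q/\partial\beta_{pc}$. By (6) and regularity, every edge satisfies
$$D_{pc}=r_a[c]\langle x_p,r_b\rangle+r_b[c]\langle x_p,r_a\rangle,\qquad|D_{pc}|\lesssim|q|.$$
Write $r_a=\sum_u\alpha_ux_u$ and $r_b=\sum_u\alpha'_ux_u$. The identity $(\mathrm{Id}-B)^{-1}=\mathrm{Id}+B(\mathrm{Id}-B)^{-1}$ gives $\sum_{w:c\to w}\beta_{cw}r_a[w]=r_a[c]-\alpha_c$, and likewise for $b$. Using also (4),
$$\sum_{w:c\to w}\beta_{cw}D_{cw}=(r_a[c]-\alpha_c)\langle x_c,r_b\rangle+(r_b[c]-\alpha'_c)\langle x_c,r_a\rangle,$$
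$$\sum_{p:p\to c}\beta_{pc}D_{pc}=r_a[c]\big(\langle x_c,r_b\rangle-r_b[c]\big)+r_b[c]\big(\langle x_c,r_a\rangle-r_a[c]\big).$$
The vector $\alpha$ is supported on $Z\cup\{a\}$, and $\langle x_c,r_b\rangle=0$ for $c\in Z$. So $\alpha_c\langle x_c,r_b\rangle=q\mathbf 1_{c=a}$, and similarly $\alpha'_c\langle x_c,r_a\rangle=q\mathbf 1_{c=b}$. The difference of the two sums is therefore
$$2r_a[c]r_b[c]-q(\mathbf 1_{c=a}+\mathbf 1_{c=b}).$$
Both sums have magnitude $\lesssim|q|$, so $|r_a[c]r_b[c]|\lesssim|q|$.

For $p\in\mathrm{Pa}(c)$, the quantity
$$r_a[c]^2\langle x_p,r_b\rangle=r_a[c]D_{pc}-r_a[c]r_b[c]\langle x_p,r_a\rangle$$
now has magnitude $\lesssim|q|$. The case $p=c$ follows from these bounds and (4).

**Part 2.** Let $p\in\mathrm{Pa}(c)$. Coordinate $c$ of (5), equation (6) with $w=c$, and regularity give
$$|\langle x_p,r_a\rangle|\,\|\Pi e_c\|^2\lesssim|r_a[c]|,\qquad|\langle x_p,r_a\rangle|\,|r_c[c]|\lesssim|r_a[c]|+|\langle x_c,r_a\rangle|.\tag{7}$$
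Since $1=x_c[c]=r_c[c]+\langle x_c,\Pi e_c\rangle$, either $|r_c[c]|\ge1/2$ or $\|\Pi e_c\|\ge1/(2L)$. In both cases (7) proves the claim.

**Part 3.** Take $c=a$ above. If $|r_a[a]|<1/2$, then $\|\Pi e_a\|\gtrsim1$, and (7) gives $|\langle x_p,r_a\rangle|\lesssim|r_a[a]|$ for all $p\in\mathrm{Pa}(a)$. By (4), $1\lesssim\langle x_a,r_a\rangle\lesssim|r_a[a]|$. ∎

### A.3 Proofs of the Proxy Statements

*Proof of Lemma 3.6.* By symmetry, assume that $f(z)=\rho(z,a\mid Z)$. Since $t\in\mathrm{Pa}(z)$, we have $f(t)\lesssim M_a(z)$ and $f(t)\lesssim M_b(z)$. Parts 2 and 1 of Lemma A.2 give
$$f(t)^3\lesssim M_a(z)^2M_b(z)\lesssim r_a[z]^2M_b(z)+\langle x_z,r_a\rangle^2\lesssim\rho(a,b\mid Z)+f(z).\qquad∎$$

*Proof of Lemma 3.7.* Apply Lemma A.2(1) with $Z=Q$, $b=v$ and $c=u$. We have $\rho(t,v\mid Q)\lesssim M_v(u)$, and $|r_{a|Q}[u]|\asymp\rho(a,u\mid Q-u)$ by Lemma A.1(4). ∎

## B. Missing Proofs of Certified Ancestor Sets

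*Proof of Lemma 4.4.* Fix one edge and the weights of all other edges. Let the remaining weight $\lambda$ range over $\mathbb R$. Each $x_v$ is affine in $\lambda$. By Cramer's rule, each $\rho^2$ and each function $g$ in Definition 3.5 is a ratio of polynomials in $\lambda$ of degree $O(n)$, with a denominator that has no real zero.

We first count the sets that occur for at least one value of $\lambda$. Two such rational functions are identical or agree at $O(n)$ points. For at most $n$ of them, the line therefore splits into $O(n^3)$ points and intervals on which their order, including ties, is constant. Each order has at most $n+1$ sublevel sets. So for fixed arguments, $\mathrm{Ind}(y,Z)$ and $\mathrm{Supp}(v,S)$ each contribute $O(n^4)$ sets over the whole line.

Apply this in turn to $\mathcal Q,\mathcal Z,\mathcal S,\mathcal C$. We obtain a family $\mathcal F$ of $n^{s+O(1)}$ sets that does not depend on $\lambda$ and contains every set whose regularity is required at any $\lambda$.

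Now fix $Z\in\mathcal F$ and one of its at most $2n^2$ functions $g$. If $g$ vanishes on the whole line, the required inequality holds. Otherwise,
$$\frac{g'(\lambda)}{g(\lambda)}=\sum_{j=1}^d\frac{\pm1}{\lambda-\zeta_j},$$
where the $\zeta_j$ are its $d=O(n)$ complex zeros and poles. Thus $|g'|\le K|g|$ unless $\lambda$ lies within $d/K$ of some $\mathrm{Re}\,\zeta_j$. This has probability at most $2d^2\phi/K$.

Take a union bound over $g$ and $Z$, average over the other weights, and sum over the edges. The weights fail to be good with probability at most $n^{s+O(1)}\phi/K$. This is at most $\delta/3$ for a large enough $c_0$. ∎

*Proof of Lemma 4.6.* Let $r=r_{v|Q}$. Each $x_w$ with $w\in N(u)$ is supported on $N(u)$. It therefore suffices to show that $|r[c]|\lesssim\tau^2$ for all $c\in N(u)$.

By (4), some $w\in\mathrm{Pa}[c]\subseteq N(u)$ satisfies $|r[c]|\lesssim\rho(w,v\mid Q)$. If $w\in Q$, then $r[c]=0$. Otherwise, Lemma A.1(4) and (4), with $\langle x_u,r_{w|Q}\rangle=0$, give
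$$\rho(w,u\mid Q-u)\lesssim|r_{w|Q}[u]|\lesssim\sum_{t\in\mathrm{Pa}(u)\setminus Q}|\langle x_w,r_{t|Q}\rangle|.$$
For each such $t$, Lemma A.2(1) with the pair $(v,t)$ and the vertex $c$ gives
$$r[c]^2\,|\langle x_w,r_{t|Q}\rangle|\lesssim\rho(t,v\mid Q)\lesssim\tau^7.$$
Combining these bounds with the second hypothesis,
$$\tau|r[c]|^3\lesssim r[c]^2\,\tau\rho(w,v\mid Q)\le r[c]^2\big(\rho(w,u\mid Q-u)+4\eta\big)\lesssim\tau^7.\qquad∎$$

*Proof of Lemma 4.7.* Since $\rho(v,v\mid Q)=1$, we have $v\notin S$. Let $r=r_{v|Q}$ and write $\Pi_Sr=\sum_{z\in S}\alpha_zx_z$. By Lemma A.1,
$$\|\alpha\|^2\lesssim\|\Pi_Sr\|^2=\sum_{z\in S}\alpha_z\langle x_z,r\rangle\lesssim\|\alpha\|\tau^2.$$
So $\|\alpha\|\lesssim\tau^2$. As $\Pi_Sx_v=\Pi_Qx_v+\Pi_Sr$, the coefficients of $\Pi_Sx_v$ and $\Pi_Qx_v$ differ by $\lesssim\tau^2$. Now apply Lemma A.1(3). ∎

*Proof of Lemma 4.8.* Suppose that $Q\subseteq\mathrm{Pa}[y]$. Then $U=Q\setminus\mathrm{Pa}^*(y)$ is a clique in the component of $y$, and it contains $y$. By Proposition 2.1(1), each member of $\mathrm{Pa}^*(y)$ is a parent of all of $U$. It remains to show that $\mathrm{Pa}^*(y)\not\subseteq Q$.

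Otherwise $Q=\mathrm{Pa}^*(y)\cup U$. The vertices $y$ and $v$ lie in different components. By Proposition 2.1(2), some equivalent DAG places $U$ first in its component, with $y$ last in $U$, and places $v$ first in its own component. In that DAG, $\mathrm{Pa}[y]=Q=\mathrm{Pa}(v)$. So $y\to v$ is covered and can be reversed, which contradicts $y\in\mathrm{Pa}^*(v)$. ∎

*Proof of Lemma 4.9.* Let $W$ be the component of $v$. Every vertex of $W$ is a child of all of $Q$ and has its parents in $W\cup Q$. In particular $W\subseteq\mathrm{Des}(y)$, while $Q\subseteq N(y)$.

Repeated use of (1) writes $x_v$ as a combination of the $x_z$ with $z\in Q$, plus a vector supported on $W$. That vector is orthogonal to every $x_w$ with $w\in N(y)$, so it equals $r_{v|Q}$. This proves the first claim, and it shows that
$$\rho(w,v\mid Q)\lesssim\max_{c\in W}|x_w[c]|\qquad\text{for all }w\in V.$$

For $c\in W$, the edge $a\to c$ exists. Since $Z\cup\{a\}\subseteq N(y)$, we have $r_{a|Z}[c]=0$ and $r_{w|Z}[c]=x_w[c]$. Equation (6) becomes
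$$\partial\langle x_w,r_{a|Z}\rangle/\partial\beta_{ac}=x_w[c]\,\|r_{a|Z}\|^2.$$
Regularity of $Z$ now gives $|x_w[c]|\lesssim\rho(w,a\mid Z)$. ∎

*Proof of Lemma 4.10.* Parts 1 and 3 of Lemma A.2, with $a$ and $b$ exchanged, give $M_a(b)\lesssim\rho(a,b\mid Z)$.

In case 1, assume by symmetry that $a\to b$. Then $M_a(b)\ge\langle x_a,r_a\rangle\gtrsim1$.

In case 2, assume by symmetry that $c\to b$. Then $M_a(b)\ge|\langle x_c,r_a\rangle|\gtrsim1$ by case 1.

In case 3, $a,b\in\mathrm{Pa}(c)$ gives $M_a(c)\gtrsim1$ and $M_b(c)\gtrsim1$. Since $\langle x_c,r_a\rangle=0$, Lemma A.2(2) gives $|r_a[c]|\gtrsim1$. Lemma A.2(1) finishes the proof. ∎

## C. Missing Proofs of Interventions

*Proof of Lemma 6.1.* Every DAG equivalent to $\mathcal G^+$ contains the v-structures $\xi_I'\to\xi_I\leftarrow\xi_I''$. It must then contain $\xi_I\to t$ for $t\in I$, since the reverse edge would create a new v-structure. So it equals $\mathcal H^+$ for a DAG $\mathcal H$ on $V$ with the skeleton of $\mathcal G$.

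The v-structures of $\mathcal H^+$ are of three kinds: those of $\mathcal H$, those formed by two added edges, and the triples $\xi_I\to t\leftarrow u$ with $t\in I$ and $u\in V\setminus I$. The second kind does not depend on $\mathcal H$. The third kind records exactly the orientations of the cut edges. Hence $\mathcal H^+$ is equivalent to $\mathcal G^+$ if and only if $\mathcal H$ is $\mathcal I$-equivalent to $\mathcal G$. ∎

*Proof of Lemma 6.2.* The vectors $T_t$ form a basis and $\Sigma=\sum_tT_tT_t^\top$. So they are orthonormal for the inner product defined by $\Sigma^{-1}$.

For a noise intervention, $\Sigma^I-\Sigma=\sum_{t\in I}\Delta_tT_tT_t^\top$. This gives part 1.

For a hard intervention, consider the vectors $h\in\mathbb R^V$ with $h[v]=\sum_p\beta_{pv}h[p]$ for all $v\notin I$. They form a space of dimension $|I|$, spanned by $\{T_t:t\in I\}$. Each column of $\Sigma^I_{VI}$ lies in this space, because the intervened variables are independent of $\varepsilon_v$ for $v\notin I$. The rows of $H$ indexed by $I$ form an identity matrix, so the columns of $H$ are a basis of the space. The expression in part 2 is the $\Sigma^{-1}$-orthogonal projection of $\tilde X$ onto it, which is $\sum_{t\in I}\tilde\varepsilon_tT_t$. ∎
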